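# Active Learning from Contrastive Examples with Few Changes of Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

In the minimum distance model, a membership query is answered together with a nearest instance of opposite label. A class of self-directed learning complexity $k$ is known to require $k/2$ such queries, even if the metric changes after every query. This paper determines what it costs to change the metric rarely. With $r$ adaptively chosen metrics, every class $\mathcal C$ over $n$ instances can be learned from $O(n^{1/r}\log^{1-1/r}|\mathcal C|)$ queries. For fixed $r\ge2$ and $12r^2<k\le n^{1/5}$, the worst case over classes of self-directed complexity at most $k$ is $\Theta(n^{1/r}k^{1-1/r}\log^{1-2/r}n)$. On the classes that witness the lower bound, one more metric reduces the cost to $O(k)$. Monotone DNFs obey a trade-off of the same kind: with $m$ variables and $m^3$ terms, polynomially many queries suffice if and only if $\Omega(m/\log m)$ metrics are available.

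## 1 Introduction

The value of a contrastive example depends on the notion of similarity used to select it. Mansouri, Simon, Singla, Chen and Zilles [1] formalized this in their *minimum distance model*, where the learner knows the distance function that the oracle uses. They proved that at least $\mathrm{SD}(\mathcal C)/2$ queries are needed under every distance function. Here $\mathrm{SD}$ is the self-directed learning complexity of Goldman and Sloan [2].

For monotone DNFs, they found that the Hamming distance is far from attaining this bound. They came within a factor of two of it by letting the learner and the oracle agree on a new distance function after every query.

In the program synthesis setting that motivates [1], a new distance function amounts to reprogramming the verifier, which may cost much more than calling it. We therefore ask how many distance functions are needed before $\mathrm{SD}$ describes the sample complexity, and what the sample complexity is until then.

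Later studies of the model treat perturbed contrastive examples [3] and formal languages [4], each under a fixed distance function. To our knowledge, $\mathrm{SD}/2$ is the best published lower bound that holds for all distance functions, and no trade-off with their number has been shown. Our learners are related to learning from random counterexamples [5] and order-induced counterexamples [6], where the hypothesis may change after each counterexample. Trade-offs between rounds and samples are known in other models. For instance, distributed learning of a class of VC dimension $v$ is possible in $O(r)$ rounds of $O(v\varepsilon^{-1/r}\log(1/\varepsilon))$ examples [7], and [8] proves a lower bound of this shape for multi-distribution learning. In the present model the learner designs the rule by which examples are selected, so a lower bound must defeat every such design.

Our first contribution is a learner for arbitrary finite classes and any number $r$ of metrics (Theorem 4). It comes within a factor $O(\log n)$ of the bound of [1] with only $\lceil\log n\rceil$ metrics.

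The second is the exact order of the worst case for each fixed $r$ (Theorem 8 and Table 1). The lower bound also gives a strict hierarchy in $r$. Moreover, $\mathrm{SD}$ metrics always suffice for $2\,\mathrm{SD}$ queries, whereas just under $\mathrm{SD}/2$ metrics can leave a cost polynomial in $n$ (Theorem 9).

The third contribution determines, up to a constant factor, how many metrics are needed to learn monotone DNFs from polynomially many queries (Theorem 12).

| number of metrics | sample complexity |
|---|---|
| $1$ | $\Theta(n)$ |
| $2$ | $\Theta(\sqrt{nk})$ |
| fixed $r\ge2$ | $\Theta(n^{1/r}k^{1-1/r}\log^{1-2/r}n)$ |
| $\lceil\log n\rceil$ | $O(k\log n)$ |
| $k$ or more | $\Theta(k)$ |

*Table 1: The worst case over classes on $n$ instances with $\mathrm{SD}\le k$. The first three rows assume $12r^2<k\le n^{1/5}$.*

## 2 A Model of Learning with Few Metrics

Let $\mathcal X$ be a domain of size $n$, and let $\mathcal C$ be a class of at least two concepts over $\mathcal X$. We treat concepts both as sets and as $\{0,1\}$-valued functions. The symbol $\triangle$ denotes symmetric difference, and $\log$ has base 2.

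Let $C^*\in\mathcal C$ be the target and $d$ the current distance function. A query $x$ is answered with $C^*(x)$ and an adversarially chosen element of
$$\mathrm{CS}^d_{\min}(x,C^*)=\arg\min\{d(x,x')\mid C^*(x')\ne C^*(x)\}.$$
If this set is empty, the oracle returns $\omega$ instead of an element. The *version space* consists of the concepts for which all responses so far are admissible. The target is *identified* when no other concept remains in it. As in [1], learners are deterministic and their computation is unrestricted.

**Definition 1.** An *$r$-phase learner* works in at most $r$ phases. It begins each phase by announcing a metric on $\mathcal X$, which may depend on all earlier responses. It then asks adaptive queries under this metric until it chooses to end the phase. We write $\mathcal S_r(\mathcal C)$ for the least worst-case total number of queries with which an $r$-phase learner identifies the target.

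Thus $\mathcal S_1$ is the sample complexity under the best fixed metric. Our upper bounds use genuine metrics. Our lower bounds hold even if the learner may announce arbitrary functions $d:\mathcal X\times\mathcal X\to\mathbb R^{\ge0}$.

A *self-directed learner* [2] visits all instances in an adaptively chosen order and predicts each label before seeing it. The least worst-case number of mistakes of such a learner is $\mathrm{SD}(\mathcal C)$. We use the standard bounds
$$\mathrm{SD}(\mathcal C)\le\log|\mathcal C|\le\mathrm{SD}(\mathcal C)\log(n+1).\tag{1}$$
The first follows from the halving algorithm [9]. The second holds because the rounds in which the learner errs determine the target.

Every symmetric function with zero diagonal and all other values in $[1,2]$ is a metric. We will specify metrics by assigning values in $[1,2)$ to some unordered pairs. All other pairs of distinct instances then have distance 2.

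The next lemma lets a learner correct an almost accurate hypothesis in one phase. A related search along a linear order appears in [4].

**Lemma 2.** *For every $Y\subseteq\mathcal X$ and $h:Y\to\{0,1\}$, there is a metric under which all target labels on $Y$ can be found with at most $2\eta+2$ queries, where $\eta$ is the number of errors of $h$ on $Y$.*

*Proof.* List $Y$ as $y_1,y_2,\dots$, with $h^{-1}(0)$ first, and put $d(y_i,y_j)=1+|2^{-i}-2^{-j}|$. The instances nearest to $y_i$ are $y_{i+1},y_{i+2},\dots$, in this order. A query for $y_i$ therefore finds the next change of label in the list, or shows that there is none. There are at most $2\eta+1$ changes. $\square$

With enough phases, the lower bound of [1] is tight up to a factor of four for every class. The argument extends the two-query learner of [1, Thm. 14].

**Proposition 3.** *Let $k=\mathrm{SD}(\mathcal C)$. Then $\mathcal S_r(\mathcal C)\ge k/2$ for all $r$, and $\mathcal S_r(\mathcal C)\le2k$ for $r\ge k$.*

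*Proof.* The first claim is from [1, Thms. 12 and 20]. The proof there simulates each query with two mistakes, regardless of how its distance function was chosen.

For the second claim, simulate an optimal self-directed learner. From its current state, run it as if all further predictions were correct. This gives positions $\pi(x)\in[n]$ and predictions $h(x)$ for the remaining instances.

For each nonempty $h^{-1}(b)$, let $y_b$ be its first element, and put $d(y_b,x)=1+\pi(x)/(n+1)$ for its other elements $x$. Querying $y_b$ finds the first error of $h$ in $h^{-1}(b)$, possibly $y_b$ itself, or shows that there is none. Hence one phase with two queries advances the simulation past its next mistake. After $k$ mistakes, all remaining predictions are correct. $\square$

## 3 Sample Complexity Under Few Metrics

We begin with a bound that holds for all classes and all $r$.

**Theorem 4.** *For every $\mathcal C$ and every $r\ge1$,*
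$$\mathcal S_r(\mathcal C)\le27\,n^{1/r}(\log|\mathcal C|)^{1-1/r}.$$
*In particular, for $n\ge2$ and $r=\lceil\log n\rceil$, we have $\mathcal S_r(\mathcal C)\le54\,\mathrm{SD}(\mathcal C)\log(n+1)$.*

In this section, $\ell$ is any upper bound on $\log|\mathcal C|$. The *diameter* of $\mathcal V\subseteq\mathcal C$ is the maximum of $|C\triangle C'|$ over $C,C'\in\mathcal V$. Let $h_{\mathcal V}$ be the majority vote of $\mathcal V$, with ties resolved to 1. Wherever $h_{\mathcal V}$ errs, at least half of $\mathcal V$ errs. Consequently,
$$|h_{\mathcal V}\triangle C^*|\le\frac2{|\mathcal V|}\sum_{C\in\mathcal V}|C\triangle C^*|.\tag{2}$$

The learner uses its first phase to approximate the target, and its last phase to apply Lemma 2. Each phase in between samples errors of the current majority vote. The analysis uses the collision probability behind min-wise hashing [10], together with one potential function for all phases.

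**Lemma 5.** *Let $r\ge2$ and $\rho\ge1$. Suppose that, during its first phase, a learner has found a set $\mathcal V\subseteq\mathcal C$ of diameter at most $D$ that contains $C^*$. Then it can identify $C^*$ within $r$ phases in total, using at most*
$$17\ell\rho+4D\rho^{2-r}+4r-6$$
*further queries.*

*Proof.* For $r=2$, apply (2) and Lemma 2. Otherwise put $p=r-2$ and $t=\lceil4\ell\rho/p\rceil$. The learner updates $\mathcal V$ only as described below, and $C^*$ is never removed.

*Anchoring.* The learner maintains sets $K_0,K_1$ of *anchors*, initially empty. While there are a label $b$ with $|K_b|<t$ and an instance $x\notin K_b$ with $h_{\mathcal V}(x)=b$, it queries the first such $x$ in a fixed order. It removes from $\mathcal V$ the concepts that mislabel $x$. If the label is $b$, it adds $x$ to $K_b$.

This procedure uses only labels, so it works under any metric. Each query adds an anchor or removes at least half of $\mathcal V$. All calls together therefore cost at most $2t+\ell$ queries. After each call, $h_{\mathcal V}$ is correct on the anchors, and for each $b$ either $|K_b|=t$ or $h_{\mathcal V}^{-1}(b)=K_b$.

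*Sampling.* The learner ends its first phase with anchoring and then runs $p$ sampling phases. Let $\mathcal V_j$ and $h_j$ be the candidate set and its majority vote just before the $j$th of these. The index $p+1$ refers to the state after the last one. Put $\eta_j=|h_j\triangle C^*|$, so that $\eta_1\le2D$ by (2).

Sampling phase $j$ uses $t$ fresh orderings $\pi_1,\dots,\pi_t:\mathcal X\to[n]$. For now these are independent and uniformly random. For each $b$ with $|K_b|=t$, write $K_b=\{y_{b,1},\dots,y_{b,t}\}$ and put
$$d(y_{b,i},x)=1+\frac{\pi_i(x)}{n+1}\qquad\text{for }x\in h_j^{-1}(b)\setminus K_b.$$
The learner queries these at most $2t$ anchors. For each $i$, it thereby obtains the $\pi_i$-first element of $h_j\triangle C^*$, or learns that this set is empty. It keeps those $C\in\mathcal V_j$ for which $h_j\triangle C$ gives the same $t$ results, and then calls the anchoring procedure. The run depends on the target and the orderings, but not on how the oracle breaks ties.

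*Analysis.* Fix $C^*$, condition on the earlier phases, and suppose that $\eta_j>0$. For $C\in\mathcal V_j$, let $E=h_j\triangle C^*$ and $F=h_j\triangle C$. These sets have the same first element in a random ordering with probability
$$\frac{|E\cap F|}{|E\cup F|}=\frac{|E\cap F|}{|E\cap F|+|C\triangle C^*|}\le\Big(1+\frac{|C\triangle C^*|}{\eta_j}\Big)^{-1}.\tag{3}$$
Put $\gamma_j=\eta_{j+1}/(2\eta_j)$. By (2) and Jensen's inequality,
$$|\mathcal V_{j+1}|(1+\gamma_j)^t\le\sum_{C\in\mathcal V_{j+1}}\Big(1+\frac{|C\triangle C^*|}{\eta_j}\Big)^t.$$
A concept belongs to $\mathcal V_{j+1}$ only if it passes $t$ independent tests. By (3), the conditional expectation of the right side is therefore at most $|\mathcal V_j|$.

If $\eta_j=0$, then $\mathcal V_{j+1}=\{C^*\}$ and $\eta_{j+1}=0$, and we put $\gamma_j=0$. In both cases, $|\mathcal V_{j+1}|(1+\gamma_j)^t$ has conditional expectation at most $|\mathcal V_j|$. Since $|\mathcal V_{p+1}|\ge1$, induction gives
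$$\mathbb E\prod_{j=1}^p(1+\gamma_j)^t\le2^\ell.$$
Sum this over the at most $2^\ell$ possible targets. For some choice of the orderings, the product is then at most $4^\ell$ for every target. The learner uses this choice and is thus deterministic.

Suppose that $\eta_{p+1}>0$, so that all $\gamma_j$ are positive, and let $\gamma$ be their geometric mean. Convexity of $u\mapsto\ln(1+e^u)$ gives $(1+\gamma)^{tp}\le4^\ell$. As $2^u\le1+u$ on $[0,1]$, we get $\gamma\le2\ell/(tp)\le1/(2\rho)$. Hence
$$\eta_{p+1}=\eta_1(2\gamma)^p\le2D\rho^{-p}.$$
In all cases, Lemma 2 finishes in the last phase with at most $4D\rho^{-p}+2$ queries. Sampling and anchoring cost at most $2tp+2t+\ell\le17\ell\rho+4p$ queries. $\square$

*Proof of Theorem 4.* Put $\ell=\log|\mathcal C|$ and $\rho=(n/\ell)^{1/r}\ge1$. We must show that $\mathcal S_r(\mathcal C)\le27\ell\rho$. For $r=1$, query every instance. For $r>\ell$, use (1) and Proposition 3.

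Now let $2\le r\le\ell$. Two concepts that differ on more than $n/\rho$ instances agree on $\lceil2\ell\rho\rceil$ independent uniform instances with probability at most $e^{-2\ell}$. There are fewer than $4^\ell$ pairs, so some sample of this size separates all such pairs. Query it, and apply Lemma 5 with $D=n/\rho$. Since $D\rho^{2-r}=\ell\rho$, the total is at most $23\ell\rho+4r\le27\ell\rho$. The last claim of the theorem follows from (1). $\square$

This learner ignores the contrastive examples of its first phase. A suitable first metric improves the initial approximation by a logarithmic factor.

**Lemma 6.** *Let $n$ be sufficiently large, $\ell\le n^{1/4}$, and $\log^2n\le\rho\le\sqrt{n/\ell}$. With one metric and $O(\ell\rho)$ queries, a learner can reduce the diameter of the version space to $O(n/(\rho\log n))$.*

The proof is in the appendix. It splits a sample into groups of size $\Theta(\log n)$ and reserves query points for every subset of every group, as in the Four Russians method [11]. A guess for the labels of a group can then usually be checked with two queries.

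**Corollary 7.** *Fix $r\ge2$. If $\mathrm{SD}(\mathcal C)\le k\le n^{1/5}$, then $\mathcal S_r(\mathcal C)=O(n^{1/r}k^{1-1/r}\log^{1-2/r}n)$.*

*Proof.* Take $\ell=k\log(n+1)$ and $\rho=(n/(\ell\log n))^{1/r}$. For large $n$, Lemma 6 applies and yields a diameter $D$ with $D\rho^{2-r}=O(\ell\rho)$. By Lemma 5, the total cost is $O(\ell\rho)$. $\square$

## 4 Lower Bounds

All our adversaries break ties in the same way. Given a distance function $d$ and an instance $x$, fix an ordering $\pi_x$ of $\mathcal X$ that starts with $x$ and lists the other instances by nondecreasing $d(x,\cdot)$.

To *answer according to* a concept $H$ is to return $H(x)$ and the first instance in $\pi_x$ whose $H$-label differs from $H(x)$. The query then *exposes* the instances of $\pi_x$ up to and including the returned one. If there is no such instance, the response is $\omega$ and all instances are exposed. The response is admissible for every concept that agrees with $H$ on the exposed instances.

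By adding empty phases, we may assume that a learner uses exactly $r$ phases.

### 4.1 A Matching Lower Bound and a Hierarchy

Corollary 7 is optimal, including its logarithmic factor.

**Theorem 8.** *Fix $r\ge2$. Let $n$ be sufficiently large and $12r^2<k\le n^{1/5}$. Over a domain of size $n$,*
$$\max_{\mathcal C:\ \mathrm{SD}(\mathcal C)\le k}\mathcal S_r(\mathcal C)=\Theta\big(n^{1/r}k^{1-1/r}\log^{1-2/r}n\big),$$
*where the constants depend only on $r$. The lower bound is attained by a class with $\mathcal S_{r+1}(\mathcal C)\le3k$.*

With other parameters, the same construction shows that the number of metrics in Proposition 3 cannot be reduced below $k/2$.

**Theorem 9.** *For all sufficiently large $n$ and all $r\ge1$, some class $\mathcal C$ over $n$ instances satisfies*
$$\mathrm{SD}(\mathcal C)\le2r+1,\qquad\mathcal S_{r+1}(\mathcal C)\le6r+4,\qquad\mathcal S_r(\mathcal C)\ge\frac{n^{1/(4r)}}{256r}.$$

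The concepts are built from nested sets $A_0\supseteq A_1\supseteq\dots\supseteq A_r$ with alternating labels. A few flipped labels in $A_{j-1}$ form an address that specifies $A_j$. A self-directed learner reads these addresses one after another, as in pointer chasing [12]. Against a contrastive learner, the adversary chooses $A_j$ after seeing the $j$th metric, so that queries under this metric expose little of $A_j$.

The next lemma provides enough choices. For an ordering $\pi$ of a set $Y$ and a subset $A\subseteq Y$, the *run* of $\pi$ in $A$ is the longest initial segment of $\pi$ contained in $A$. It may be empty.

**Lemma 10.** *Let $N,N',a,q,t$ be positive integers with $4\le N\le n$ and $q\le\min\{t,n\}$. Let $\zeta\ge0$ and $p=4N'/N$. Assume that*

- **(A)** $\zeta\le N/8$,
- **(B)** $\binom nq(4p)^t\le1/2$,
- **(C)** $(N/(4a))^a>4^{p\zeta+1}\,tn\ln n$.

*Let $T$ and $Y$ be disjoint sets of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Then each $a$-subset $\sigma\subseteq T$ can be assigned an $N'$-subset $A(\sigma)\subseteq Y$ so that the following holds. For every $Z\subseteq T\cup Y$ with $|Z|\le\zeta$, and every list of $n$ orderings of $Y$, there is a $\sigma$ such that*

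1. *$\sigma\cup A(\sigma)$ is disjoint from $Z$, and*
2. *for any $q$ of the orderings, the union of their runs in $A(\sigma)$ has fewer than $t$ elements.*

The proof is in the appendix. We apply the lemma once per phase.

**Proposition 11.** *Let $a,q,n_1,\dots,n_r,t_1,\dots,t_r$ be positive integers, and put $n_0=n$ and $t_0=0$. Suppose that $2t_r<n_r$ and that, for every $j\in[r]$, the assumptions of Lemma 10 hold with*
$$N=n_{j-1},\qquad N'=n_j,\qquad t=t_j,\qquad\zeta=2t_{j-1}.$$
*Then some class $\mathcal C$ over $n$ instances satisfies $\mathrm{SD}(\mathcal C)\le ra+1$, $\mathcal S_{r+1}(\mathcal C)\le2r(a+1)+4$, and $\mathcal S_r(\mathcal C)>q$.*

*Proof.* Put $A_0=\mathcal X$ and $H_0=\emptyset$. Suppose that addresses $\sigma_1,\dots,\sigma_{j-1}$ have determined a concept $H_{j-1}$ and a set $A_{j-1}$ of size $n_{j-1}$. Fix a partition $A_{j-1}=T_j\cup Y_j$ and an assignment $A(\cdot)$ as in Lemma 10. Each $a$-subset $\sigma_j\subseteq T_j$ then determines
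$$A_j=A(\sigma_j),\qquad H_j=H_{j-1}\triangle\sigma_j\triangle A_j.$$
By induction, $H_j$ is constant on $A_j$ and takes the opposite value on $Y_j\setminus A_j$. Let $\mathcal C$ consist of the concepts $H_r$ and $H_r\triangle\{y\}$, for all address sequences and all $y\in A_r$.

*Upper bounds.* A self-directed learner that knows $\sigma_1,\dots,\sigma_{j-1}$ predicts according to $H_{j-1}$ on $T_j$. Its $a$ mistakes reveal $\sigma_j$. It then labels $Y_j\setminus A_j$ without mistakes and continues inside $A_j$. On $A_r$ it errs at most once. Thus $\mathrm{SD}(\mathcal C)\le ra+1$. An $(r+1)$-phase learner proceeds in the same way, applying Lemma 2 to $T_1,\dots,T_r$ and finally to $A_r$.

*Lower bound.* Consider an $r$-phase learner that asks at most $q$ queries. At the start of phase $j$, the adversary has fixed $\sigma_1,\dots,\sigma_{j-1}$. It maintains the invariant that the set $Z$ of exposed instances in $A_{j-1}$ has size at most $2t_{j-1}$.

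When the distance function is announced, the adversary restricts the $n$ orderings $\pi_x$ to $Y_j$ and chooses $\sigma_j$ by Lemma 10. It answers according to $H_j$ throughout the phase. By property 1, $H_j$ agrees with $H_{j-1}$ on all previously exposed instances, and no instance of $A_j$ has yet been exposed.

Suppose that a query $x$ exposes an instance $y\in A_j$ other than the returned one. Every instance preceding $y$ in $\pi_x$ has the same $H_j$-label as $y$. Those that lie in $Y_j$ therefore lie in $A_j$. So $y$ belongs to the run in $A_j$ of the restriction of $\pi_x$ to $Y_j$.

By property 2, the phase exposes fewer than $t_j$ instances of this kind. It returns at most $q\le t_j$ further instances. This proves the invariant for the next phase.

At the end, some $y\in A_r$ is unexposed, since $2t_r<n_r$. Both $H_r$ and $H_r\triangle\{y\}$ remain in the version space. $\square$

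Theorems 8 and 9 follow by choosing the parameters. The appendix gives these calculations, as well as the one for the first row of Table 1.

### 4.2 Lower Bounds for Monotone DNFs

Let $\mathcal C^{m,s,z}_{\mathrm{MDNF}}$ be the class of monotone DNFs over $m$ variables with at most $s$ terms, each of size at most $z$. By [1, Thm. 21], it can be learned with $s$ queries if each query uses a new distance function. We show that far fewer changes suffice for a polynomial number of queries, and that no choice of distance functions lowers their number by more than a further constant factor.

**Theorem 12.** *Fix an integer $\kappa\ge3$, and let $s=m^\kappa$ and $1\le z\le m/2$. For every $r\ge1$,*
$$m^{2-\kappa}\Big\lfloor\frac mz\Big\rfloor^{\frac{\kappa-2}{\kappa+1}\cdot\frac zr}\ \le\ \mathcal S_r(\mathcal C^{m,s,z}_{\mathrm{MDNF}})\ \le\ 27m^{\kappa+1}\Big(\frac{em}z\Big)^{z/r}.$$
*Hence, for $z=z(m)$ and $r=r(m)$, the sample complexity is polynomial in $m$ if and only if*
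$$r=\Omega\Big(\frac{z\log(m/z)}{\log m}\Big).$$

For terms of unrestricted size, the condition becomes $r=\Omega(m/\log m)$. Necessity follows from the case $z=\lfloor m/2\rfloor$, and sufficiency from Theorem 4.

Classical lower bounds for membership queries hide one term behind a fixed collection of other terms [13, 14]. A metric designed for that collection can bypass it. Our adversary therefore chooses a new collection after each metric is announced, and extends the hidden term once per phase.

**Lemma 13.** *Let $r,c,u,w,B$ be positive integers, with $B$ even. If $rcu\le m$, $rcw\le z$, $B\le\binom uw$ and $rcB/2<s$, then*
$$\mathcal S_r(\mathcal C^{m,s,z}_{\mathrm{MDNF}})\ge\Big(\frac{cB}{2m}\Big)^c.$$

*Proof.* Identify Boolean vectors and monotone terms with sets of variables. For each *level* $j\in[r]$, reserve $c$ blocks of $u$ variables, all blocks being disjoint. In each block, fix $B$ distinct $w$-subsets and call them *letters*.

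Consider a learner that asks fewer than $(cB/(2m))^c$ queries. After phase $j$, the adversary holds a formula $H_j$ and a set $P_j$ of $jcw$ variables. Both involve only levels $1,\dots,j$. The invariant is that
$$Q_j=\{x\mid x\supseteq P_j,\ H_j(x)=0\}$$
contains $P_j$ and contains no exposed instance. Initially $P_0=\emptyset$ and $H_0\equiv0$.

*Choosing $H_j$.* Suppose that the $j$th distance function has been announced. For each vector $x$, go through $Q_{j-1}$ in the order $\pi_x$. List the distinct level-$j$ letters contained in these vectors, in order of first appearance, with ties broken in a fixed way.

Independently in each level-$j$ block, declare a uniformly random half of the letters *allowed* and the others *forbidden*. Any $m+1$ given letters are all allowed with probability at most $2^{-m-1}$. There are $2^m$ lists. The adversary can therefore fix a choice under which no list begins with $m+1$ allowed letters.

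Obtain $H_j$ from $H_{j-1}$ by adding the term $P_{j-1}\cup F$ for every forbidden level-$j$ letter $F$. This changes labels only in $Q_{j-1}$, so all earlier responses remain admissible. A vector in $Q_{j-1}$ is negative under $H_j$ exactly when all its level-$j$ letters are allowed. The adversary answers according to $H_j$ during phase $j$.

*What one query exposes.* We claim that the negative vectors of $Q_{j-1}$ exposed by a query $x$ contain at most $m$ distinct level-$j$ letters in total.

If $H_j(x)=0$, these vectors form an initial segment of $\pi_x$ restricted to $Q_{j-1}$. Their letters are all allowed and form an initial part of the list for $x$. So there are at most $m$ of them.

If $H_j(x)=1$, the only negative vector exposed is the returned one, say $y$. If $y\in Q_{j-1}$, its letters are all allowed and form an initial part of the list for $y$, because $\pi_y$ starts with $y$. The same bound follows.

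*Choosing $P_j$.* A *word* consists of one allowed letter from each level-$j$ block. There are $(B/2)^c$ words. By the inequality of arithmetic and geometric means, at most $(m/c)^c$ words can be formed from $m$ letters. Since the learner asks fewer than $(B/2)^c/(m/c)^c$ queries, some word is contained in no exposed negative vector of $Q_{j-1}$.

At the end of the phase, let $P_j$ be the union of $P_{j-1}$ and the letters of this word. Then $Q_j\subseteq Q_{j-1}$ contains no exposed instance. Moreover, $H_{j-1}(P_j)=H_{j-1}(P_{j-1})=0$. The intersection of $P_j$ with each level-$j$ block is a single allowed letter, so $P_j$ contains no forbidden level-$j$ letter. Thus $P_j\in Q_j$, and the invariant holds.

Finally, $H_r$ and $H_r\vee P_r$ differ exactly on $Q_r$, which is nonempty and unexposed. Both have at most $rcB/2+1\le s$ terms, each of size at most $rcw\le z$. So both remain in the version space. $\square$

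*Proof of Theorem 12.* For the lower bound, put
$$\mu=\lfloor m/z\rfloor,\quad B=2m^{\kappa-1},\quad w=\lceil\log B/\log\mu\rceil,\quad u=\mu w,\quad c=\lfloor z/(rw)\rfloor.$$
Then $\binom uw\ge\mu^w\ge B$, $rcw\le z$, $rcu\le m$, and $rcB/2\le zm^{\kappa-1}<s$. Lemma 13 gives $\mathcal S_r\ge m^{(\kappa-2)c}$, which also holds trivially if $c=0$. Since $w\le(\kappa+1)\log m/\log\mu$, we have
$$c\ge\frac{z\log\mu}{(\kappa+1)r\log m}-1.$$
This proves the lower bound.

For the upper bound, let $W$ be the set of vectors of weight at most $z$. Each concept is determined by its restriction to $W$. We have $|W|\le(em/z)^z$, and there are at most $2^{sm}$ concepts. Apply Theorem 4 to the restricted class. Its metrics take values at most 2. Extend them to the cube by placing each vector outside $W$ at distance 3 from all others, and read any contrastive example outside $W$ as $\omega$.

The last claim follows because $\log\mu$ and $\log(em/z)$ are both $\Theta(\log(m/z))$. $\square$

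## 5 Conclusions

Self-directed complexity characterizes learning from contrastive examples when one metric per mistake is available. Logarithmically many metrics preserve this characterization up to a logarithmic factor. With a fixed number $r$ of metrics, the worst case grows as $n^{1/r}$, and monotone DNFs show that an exponent of order $1/r$ also occurs for a standard class.

Two quantitative questions remain. The constants in Theorem 8 depend on $r$, and we have not determined the sharp bound when $r$ grows with $n$. Also, the least self-directed complexity at which $r$ metrics can require $n^{\Omega(1)}$ queries lies between $r+1$ and $2r+1$; we do not know its exact value. Our learners manipulate entire version spaces, so computationally efficient versions for specific classes would also be of interest.

## A Appendix

### Proof of Lemma 6

Put
$$g=\lfloor\tfrac1{10}\log n\rfloor,\qquad q=\lceil2\ell\rho\rceil,\qquad w=\lceil g^2(\ell+\log n)\rceil.$$
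We choose a sample $R\subseteq\mathcal X$ consisting of $q$ *groups* of $g$ instances. For each nonempty subset $U$ of a group, we also choose a *pool* $P_U$ of $w$ instances. All groups and pools are to be disjoint. Since $q\le3n^{5/8}$, they need $qg+q2^gw=O(n^{39/40}\log^2n)$ instances at most, so they fit into $\mathcal X$. Also, $|R|\ge w$ because $\rho\ge\log^2n$.

We require two properties.

**(P1)** Any two concepts that agree on $R$ differ on at most $n/(\rho g)$ instances.

**(P2)** For every concept, its fraction of positive instances in $R$, and in each pool, is within $1/g$ of its fraction in $\mathcal X$.

Take the groups and pools to be consecutive segments of a random permutation of $\mathcal X$. Then (P1) fails with probability at most $\frac12 4^\ell e^{-q/\rho}\le\frac12$.

For (P2), we use Hoeffding's inequality for sampling without replacement [15]. It states that the mean of $v$ values sampled from a finite population in $[0,1]$ deviates from the population mean by more than $\delta$ with probability at most $2e^{-2v\delta^2}$. Thus (P2) fails with probability at most $n2^\ell\cdot2e^{-2w/g^2}\le1/n$. Fix a choice with both properties.

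Define the metric by $d(y,x)=1$ for $y\in P_U$ and $x\in U$. A query for $y\in P_U$ then returns an element of $U$ if and only if some element of $U$ has a label different from that of $y$.

Let $\mathcal V$ be the current version space. Call an instance *settled* if all concepts in $\mathcal V$ agree on it. The learner alternates between the following two operations and stops as soon as all of $R$ is settled. By (P1), the diameter is then at most $n/(\rho g)$.

*Balancing.* While there is an instance on which at least a $1/g$ fraction of $\mathcal V$ disagrees with $h_{\mathcal V}$, query it. Either label removes at least a $1/g$ fraction of $\mathcal V$. There are therefore at most $g\ell$ such queries in the whole run.

*Checking.* Fix $h=h_{\mathcal V}$ and choose a group $G$ with an unsettled instance. For each label $b$ for which $U=G\cap h^{-1}(b)$ is nonempty, do the following. If some $y\in P_U$ has $h(y)=b$, query one such $y$. Otherwise query every instance in $U$, and call these queries *direct*.

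A check costs at most $g$ queries. It either reveals an instance that $h$ mislabels, or settles all of $G$ with the labels given by $h$. Checks of the first kind remove at least half of $\mathcal V$, so they cost at most $g\ell$ queries in total. Call the other checks *successful*. There is at most one per group, so together they make at most $2q$ pool queries.

It remains to count the direct queries in successful checks. Fix $b$, and consider the start of the last successful check that makes direct queries for $b$. Here $h$ equals $1-b$ throughout the relevant pool. Balancing has just ended, so each instance of this pool receives label $b$ from less than a $1/g$ fraction of $\mathcal V$. By averaging, some $C\in\mathcal V$ assigns $b$ to less than a $1/g$ fraction of the pool. By (P2), $C$ assigns $b$ to at most $3|R|/g=3q$ instances of $R$.

The instances queried directly for $b$ in earlier successful checks are distinct, and $C$ assigns $b$ to all of them. So there are at most $3q+g$ direct queries for $b$ in successful checks.

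Altogether, the learner asks at most $2g\ell+8q+2g=O(\ell\rho)$ queries. $\square$

### Proof of Lemma 10

Condition (B) implies $p<1/4$. Fix $Z$ and the $n$ orderings. By (A) and $N\ge4$, both $T\setminus Z$ and $Y\setminus Z$ have at least $N/4$ elements.

Let $A$ be a uniformly random $N'$-subset of $Y$. Revealing the membership of the elements of $Z\cap Y$ one at a time gives
$$\Pr[A\cap Z=\emptyset]\ge(1-p)^\zeta\ge4^{-p\zeta}.$$
Conditioned on this event, $A$ is a uniform $N'$-subset of $Y\setminus Z$. It then contains any given $t$-set with probability at most $p^t$.

Suppose that the runs in $A$ of some $q$ orderings cover at least $t$ elements. Traverse these runs in the order of the list, and stop once $t$ distinct elements have been collected. The resulting $t$-subset of $A$ is determined by the chosen orderings and by the number of new elements taken from each. It therefore belongs to a family that does not depend on $A$ and has size at most
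$$\binom nq\binom{t+q-1}{q-1}\le\binom nq4^t.$$
By (B), the conditional probability that $A$ contains a member of this family is at most $1/2$. Hence $A$ avoids $Z$ and has property 2 with probability at least $\frac12 4^{-p\zeta}$.

Now choose all sets $A(\sigma)$ independently and uniformly. Condition (C) implies $a<N/4$, so at least $(N/(4a))^a$ addresses $\sigma$ avoid $Z$. By (C), the probability that none of them has both properties is at most
$$\exp\Big(-\tfrac12\,4^{-p\zeta}\big(N/(4a)\big)^a\Big)<e^{-2tn\ln n}.$$

Property 2 depends only on the first $t$ entries of each ordering, since a single run of length $t$ already violates it. So there are at most $2^nn^{tn}\le e^{2tn\ln n}$ relevant choices of $Z$ and the orderings. A union bound completes the proof. $\square$

### Proof of Theorem 8

The upper bound is Corollary 7. For the lower bound, let $\varepsilon>0$ be a constant depending only on $r$, to be fixed below. Put
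$$a=\Big\lfloor\frac{k-1}r\Big\rfloor\ge12r,\qquad\lambda=\frac{a\log n}{64r},\qquad q=\big\lfloor\varepsilon\,n^{1/r}k^{1-1/r}\log^{1-2/r}n\big\rfloor.$$
We apply Proposition 11 with $t_1=q\lceil\log n\rceil$, $n_1=\lfloor n/64\rfloor$, and
$$t_j=3rq,\qquad n_j=\lfloor n_{j-1}\lambda/t_{j-1}\rfloor\qquad(2\le j\le r).$$

Since $k\le n^{1/5}$ and $r\ge2$, all $t_j$ are $o(n)$. For large $n$, we also have
$$q\ge16\,n^{1/(2r)}k\log n\ge16\,n^{1/(2r)}\lambda.\tag{4}$$
In particular, $\lambda/t_j<1$, so the $n_j$ decrease and the rounding errors add up to at most $r$. As $\lambda=\Theta(k\log n)$, there is a constant $c_r>0$ depending only on $r$ such that
$$n_r\ge\frac n{64}\prod_{j=1}^{r-1}\frac\lambda{t_j}-r\ge c_r\,\frac{nk^{r-1}\log^{r-2}n}{q^{r-1}}-r\ge c_r\varepsilon^{-r}q-r.$$
Fix $\varepsilon$ so that $c_r\varepsilon^{-r}\ge49r$. Then $n_j\ge48rq$ for all $j$, and $2t_r=6rq<n_r$. We now check the three conditions for each $j\in[r]$.

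*Condition (A).* For $j=1$ we have $\zeta=0$. For $j=2$ we have $\zeta=2t_1=o(n)$ and $N=\lfloor n/64\rfloor$. For $j\ge3$ we have $\zeta=6rq\le N/8$.

*Condition (B).* For $j=1$ we have $4p\le1/4$ and $\binom nq\le2^{t_1}$, so the product is at most $2^{-t_1}$. For $j\ge2$, (4) gives $4p\le16\lambda/q\le n^{-1/(2r)}$. The product is then at most $n^qn^{-3q/2}\le1/2$.

*Condition (C).* In all cases $p\zeta\le8\lambda$, so $4^{p\zeta}\le n^{a/(4r)}$. By (4), $N/(4a)\ge q/(4k)\ge n^{1/(2r)}$. Therefore
$$4^{-p\zeta}\big(N/(4a)\big)^a\ge n^{a/(4r)}\ge n^3>4t_jn\ln n.$$

Proposition 11 now gives a class with $\mathrm{SD}\le ra+1\le k$, $\mathcal S_r>q$, and $\mathcal S_{r+1}\le2k+2r+2\le3k$. $\square$

**Remark 14.** For $r=1$, take $a=3$, $n_1=\lfloor n/64\rfloor$, $q=\lfloor\varepsilon n\rfloor$ and $t_1=\lceil q\log(en/q)\rceil$. For a small constant $\varepsilon$ and large $n$, we have $2t_1<n_1$. Condition (A) is trivial, (B) follows from $\binom nq\le2^{t_1}$, and (C) follows from $(n/12)^3>4n^2\ln n$. This gives a class with $\mathrm{SD}\le4$ and $\mathcal S_1=\Omega(n)$, as stated in the first row of Table 1.

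### Proof of Theorem 9

Put $\beta=n^{1/(4r)}$ and $q=\lfloor\beta/(256r)\rfloor$. If $q=0$, any class of two concepts suffices. Otherwise $\beta\ge256$, and we apply Proposition 11 with
$$a=2,\qquad t_j=9rq,\qquad n_j=\lfloor n_{j-1}/\beta\rfloor\qquad(j\in[r]).$$

For all $j$, we have $n_j\ge n^{3/4}-2$ and $2t_j\le\beta/8\le n^{1/4}/8$. This gives (A) and $2t_r<n_r$.

Next, $4p\le16/\beta\le\beta^{-1/2}=n^{-1/(8r)}$. Hence $\binom nq(4p)^{t_j}\le n^{-q/8}\le1/2$, which is (B).

Finally, $p\zeta\le1/2$. So (C) follows from
$$(n^{3/4}-2)^2/64>8n^{5/4}\ln n,$$
which holds for all sufficiently large $n$, independently of $r$.

The resulting class has $\mathrm{SD}\le2r+1$, $\mathcal S_{r+1}\le6r+4$, and $\mathcal S_r\ge q+1>\beta/(256r)$. $\square$
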